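\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Decentralized Online Ensemble Classification -- the Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributed data mining system, each of $M$ local learners runs only one of its $F$ classification functions on a data instance, and an ensemble learner fuses the $M$ votes. The functions can be strongly correlated, so the best ensemble need not consist of the individually best functions, and each time slot reveals only one of $F^M$ joint selections. We study the regret with respect to the best joint choice of functions and weighted majority rule for each context. We assume that, given the instance, the votes carry independent noise of level at least $\delta$, and that accuracies are $\alpha$-H\"older in a $d$-dimensional context. We prove that for $(\log T)^9\le M\le T$ the minimax regret after $T$ slots is, up to logarithmic factors,
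\[
T\left(\frac MT\right)^{\zeta},\qquad \frac1\zeta=3+\frac d\alpha+\frac{F-1}{2\delta(1-\delta)} .
\]
Thus any fixed amount of noise makes the best ensemble learnable in a number of slots nearly linear in $M$. The lower bound holds for centralized systems that may use any fusion rule, even if the benchmark uses only unweighted majority. It also shows that without noise no bound of the form $\mathrm{poly}(M)\,T^{1-c}$ with $c>0$ is possible.
\end{abstract}

\section{Introduction}

Intrusion detection, sensor surveillance and medical monitoring all rely on decisions made at many sites and fused at one. Each site typically owns several classifiers, but delay and energy limits allow it to run only one on a given instance. The system must therefore learn which classifier each site should run and how the votes should be combined.

Tekin and van der Schaar \cite[Sec.~V-I]{TS} proposed such an architecture. Each local learner selects a classification function according to its context, and an ensemble learner takes a weighted majority of the predictions. They left regret bounds for the ensemble learner as an open direction. Later work \cite{TYS} bounded its regret with respect to the best \emph{single} local learner. An ensemble, however, is built in order to be more accurate than all of its members. This paper asks whether the system can learn to match the best \emph{ensemble}, and at what rate.

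The obstacle is that the accuracy of a weighted majority depends on the joint distribution of all its $M$ votes. A slot reveals the votes of one selection out of $F^M$, and a randomly chosen selection shares only about a fraction $1/F$ of its functions with any given one. Treating selections as bandit arms gives regret exponential in $M$.

We show that the exponential dependence disappears as soon as the votes contain a little independent noise, such as sensor noise or transmission errors. The correlations caused by the data remain arbitrary. Our main result, Theorem~\ref{thm:main}, determines the minimax regret up to logarithmic factors, jointly in $M$ and $T$. It has two parts.
\begin{itemize}
\item We give an algorithm in which the local learners explore by independent uniform choices. From one such slot the ensemble learner estimates the accuracies of all ensembles at once. The variance of the estimate depends on $M$ only through logarithms, for all real weights and without any margin assumption.
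\item We prove a matching lower bound. It shows that adaptive and coordinated exploration cannot improve the exponent, for any $F\ge2$ and any noise level.
\end{itemize}
These results concern the number of slots needed to learn. Our algorithm keeps a weight for each of exponentially many ensembles, and we do not claim that it is computationally efficient.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} gives the model and the main theorem. The algorithm is analyzed in Section~\ref{sec:alg}, and the lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:ext} treats local contexts, concept drift and noiseless classifiers, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

The closest work is the Hedged Bandits method of Tekin, Yoon and van der Schaar \cite{TYS}. There, as in \cite{TS}, each local learner maximizes its own accuracy. Example~\ref{ex} below shows that this can cause linear regret with respect to the best ensemble. When the votes are independent given the \emph{label}, weighted majority is optimal and its weights can be learned from individual accuracies \cite{CV,BK}. We make no such assumption. Table~\ref{tab} summarizes the comparison.

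Our problem is a combinatorial semi-bandit with dependent arms and a nonlinear reward. Importance weighting over whole selections, as in Exp4 \cite{ACFS}, gives regret $O(\sqrt{F^MT\log|{\cal H}|})$ for a policy class ${\cal H}$. Simchowitz, Jamieson and Recht \cite{SJR} proved exponential lower bounds for the maximum of dependent arms, and asked whether exhaustive search can be avoided in favorable cases with moderate gaps. Other nonlinear objectives and types of feedback are studied in \cite{HWC,Neoh}.

Learning from a few attributes per example goes back to \cite{BD}. It is tractable for the square loss \cite{CSS}, while strong limitations are known for classification \cite{BHK,Eras}. Random perturbations have been used to make agnostic learning of halfspaces computationally tractable when inputs are fully observed \cite{CKKMS,KM}, and our noise model is essentially the bit-flip model of \cite{KM}. Here the noise removes an obstacle that is informational. To our knowledge, no regret bound polynomial in $M$ was known for our benchmark with correlated classifiers.

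Several of our tools have a history. Inverting erasures with a controlled bias is the theme of population recovery \cite{MS,PSW}. Expanding a halfspace into products and splitting these by total variance is an idea from \cite{GKM}, and the damping of such products by noise is exploited in \cite{HLV}. Low-weight approximations of halfspaces were introduced in \cite{Ser}; our version uses the dissociated-set argument of \cite{TV}. The lower bound uses an oscillating perturbation, as in deconvolution \cite{CH}, and a variant of the van Trees inequality \cite{GL}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \cite[Sec.~V-I]{TS} & \cite{TYS} & Exp4 \cite{ACFS} & This work\\ \hline
Benchmark & none & best local learner & best ensemble & best ensemble\\ \hline
Regret bound for the ensemble & no & yes & yes & yes\\ \hline
Dependence on $M$ & -- & logarithmic & exponential & $M^{\zeta}$, optimal\\ \hline
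\end{tabular}
\caption{Comparison with related work on ensembles of selecting learners.}
\label{tab}
\end{table}

\section{Problem Formulation}\label{sec:model}

There are $M$ local learners, indexed by $[M]:=\{1,\dots,M\}$, and one ensemble learner. Each local learner has $F\ge2$ classification functions. Slot $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item An instance arrives. It has a context $x(t)$, which is announced, and a hidden label $y_t\in\{\pm1\}$. It also determines a hidden matrix $p_t$, where $p_t(i,a)$ is the mean output of function $a$ of learner $i$ on this instance.
\item Each learner $i$ runs one function $k_i(t)\in[F]$, obtains a vote $z_i(t)\in\{\pm1\}$, and reports both. The ensemble learner may tell it which function to run.
\item The ensemble learner predicts $\hat y_t$, and then observes $y_t$.
\end{enumerate}
Fix a known $\delta\in(0,1/2)$ and put
\[
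\rho:=1-2\delta,\qquad v:=1-\rho^2=4\delta(1-\delta),\qquad \lambda:=\frac{2(F-1)}{v}>2 .
\]

\begin{assumption}\label{as:noise}
Given the past, the instance and the selection $k(t)$, the votes $z_i(t)$ are independent, with means $p_t(i,k_i(t))$. All entries of $p_t$ lie in $[-\rho,\rho]$.
\end{assumption}

For example, the functions may produce arbitrary outputs $\xi_t(i,a)\in\{\pm1\}$, each of which is then flipped independently with probability $\delta$. In that case $p_t=\rho\xi_t$.

\subsection{The Optimal Ensemble with Complete Information}

A \emph{weighted majority rule} is a map $g(z)=\sgn(w_0+\sum_{i=1}^Mw_iz_i)$ with real weights, where $\sgn0:=1$. \emph{Unweighted majority} is the rule $\sgn(\sum_iz_i)$. An \emph{ensemble} is a pair $f=(k,g)$ of a selection $k\in[F]^M$ and a weighted majority rule $g$.

The contexts form an arbitrary fixed sequence in $[0,1]^d$; the case $d=0$ means that there is no context. The pair $(y_t,p_t)$ is drawn, independently of the past, from an unknown distribution that depends only on $x(t)$. Let $\pi_f(x)$ be the probability that ensemble $f$ predicts the label correctly at context $x$. We impose the similarity condition of \cite{TS} on ensembles.

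\begin{assumption}\label{as:holder}
There are $L>0$ and a known $\alpha\in(0,1]$ such that $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$ for all $f,x,x'$.
\end{assumption}

The benchmark uses the best ensemble for each context and has accuracy $\pi^*(x):=\max_f\pi_f(x)$. It cannot be found one learner at a time.

\begin{example}\label{ex}
Let $M=3$, $F=2$ and $\delta=0.1$, and let the label be uniform. Before the flips, the three first functions output one common bit, which is correct with probability $0.7$ for either label. Among the three second functions exactly one, chosen uniformly, is wrong. Every learner's first function is then its more accurate one, but no fusion of the first functions has accuracy above $0.7$. The majority of the second functions has accuracy at least $(1-\delta)^2=0.81$.
\end{example}

\subsection{The Regret of Learning}

The regret of a learning algorithm is
\[
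R(T):=\sum_{t=1}^T\pi^*(x(t))-E\sum_{t=1}^T\ind(\hat y_t=y_t).
\]
Let $R^*(M,T)$ be the infimum, over all randomized algorithms, of the largest regret under Assumptions~\ref{as:noise} and~\ref{as:holder}. An algorithm may base its selections and predictions on everything that any learner has observed, and its prediction need not be a weighted majority.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $F,\delta,d,\alpha,L$. Logarithms are natural.

\begin{theorem}\label{thm:main}
Let $\zeta:=1/(3+\lambda+d/\alpha)$. For all sufficiently large $T$ and all $M$ with $(\log T)^9\le M\le T$,
\[
\frac{c}{(\log T)^{4}}\;T\left(\frac MT\right)^{\zeta}\;\le\;R^*(M,T)\;\le\;C(\log T)^3\;T\left(\frac MT\right)^{\zeta}.
\]
The upper bound holds for every $M\le T$. The lower bound holds even if the benchmark is restricted to unweighted majority.
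\end{theorem}

Some lower limit on $M$ is necessary, since for bounded $M$ it is better to treat the $F^M$ selections as separate arms.

\section{A Distributed Online Learning Algorithm for Ensembles}\label{sec:alg}

We first reduce the weights to integers of moderate size, then construct the estimator, and then give the algorithm. Put
\[
r:=\lceil\delta^{-1}\log T\rceil,\qquad W:=\big((r+1)M^2\big)^{r+2},\qquad A:=3+2\log W .
\]
Thus $A=O(\log^2T)$ when $M\le T$. Let ${\cal G}$ be the set of rules with integer weights satisfying $\sum_{i=0}^M|w_i|\le W$. Then $\log|{\cal G}|\le(M+1)\log(2W+1)\le MA$.

\subsection{Reducing the weights}

\begin{lemma}\label{lem:weights}
For every weighted majority rule $g$ there is $g'\in{\cal G}$ such that $P(g(z)\ne g'(z))\le1/T$ for every random vector $z\in\{\pm1\}^M$ with independent coordinates whose means lie in $[-\rho,\rho]$.
\end{lemma}

\begin{IEEEproof}
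Let $g=\sgn X$ with $X=w_0+\sum_iw_iz_i$. For $D\subseteq[M]$ let $s(D)$ be the minimum of $|\sum_{j\in D}c_jw_j|$ over nonzero vectors $(c_j)\in\{0,\pm1\}^D$, with $s(\emptyset)=\infty$. Put $\tau:=\max_{|D|=r}s(D)$, or $\tau:=0$ if $M<r$.

Suppose $\tau>0$, and condition on the votes outside a maximizing set. The $2^r$ possible values of $X$ are at least $2\tau$ apart, and each has probability at most $(1-\delta)^r\le1/T$. Hence
\begin{equation}\label{eq:anti}
P(|X|<\tau)\le1/T .
\end{equation}
This is also true when $\tau=0$.

Now let $D$ be maximal under inclusion subject to $s(D)>\tau$. Since $s$ does not increase when elements are added, $|D|<r$. For $i\notin D$, some nonzero signed sum over $D\cup\{i\}$ has absolute value at most $\tau$, and it must involve $w_i$. So for every $i\in[M]$,
\[
w_i=\sum_{j\in D}c_{ij}w_j+e_i,\qquad c_{ij}\in\{0,\pm1\},\quad|e_i|\le\tau .
\]
Round $e_i$ to the nearest number $c_{i0}\tau/M$ with $c_{i0}$ an integer and $|c_{i0}|\le M$. Put $n_j(z):=\sum_ic_{ij}z_i$ for $j\in D\cup\{0\}$, and
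\[
X':=w_0+\frac\tau Mn_0(z)+\sum_{j\in D}w_jn_j(z).
\]
Then $|X'-X|\le\tau/2$. By \eqref{eq:anti}, the rule $g':=\sgn X'$ differs from $g$ with probability at most $1/T$. It does not depend on the distribution of $z$.

It remains to show that $g'\in{\cal G}$. The quantity $X'$ is linear in the integer vector $\mathbf n(z)=(1,n_0,(n_j)_{j\in D})$, which has $m\le r+1$ entries bounded by $M^2$. Consider the constraints $\langle u,\mathbf n(z)\rangle\ge0$ when $g'(z)=1$, and $\langle u,\mathbf n(z)\rangle\le-1$ otherwise. They are feasible by scaling. A minimal face of the feasible polyhedron is the solution set of a system of linearly independent tight constraints. Solve this system by Cramer's rule, with the free variables set to zero, and multiply by the absolute value of the determinant. This gives a feasible integer vector $u$ with entries bounded by $m!M^{2m}$. Expanding $\langle u,\mathbf n(z)\rangle$ in $z$ represents $g'$ with integer weights of total size at most $mM^2\cdot m!M^{2m}\le W$.
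\end{IEEEproof}

\subsection{Estimating all ensembles from one slot}

Suppose that in slot $t$ the learners select their functions independently and uniformly. For any $k\in[F]^M$ define
\[
\tilde z^k_i:=F\,\ind(k_i(t)=k_i)\,z_i(t).
\]
Given the instance, these variables are independent, with mean $p_i:=p_t(i,k_i)$ and second moment $F$.

\begin{lemma}\label{lem:est}
For every weighted majority rule $g$ and $\epsilon\in(0,1]$ there is a real polynomial $G_g$, not depending on the instance, such that
\[
\big|E\,G_g(\tilde z^k)-E\,g(z)\big|\le\epsilon+\frac2T,\qquad E\,G_g(\tilde z^k)^2\le A^2\left(\frac A\epsilon\right)^{\lambda}.
\]
Here $z\in\{\pm1\}^M$ has independent coordinates with means $p_i$, and expectations are conditional on the instance.
\end{lemma}

\begin{IEEEproof}
Let $w_0,\dots,w_M$ be the integer weights of the rule $g'$ of Lemma~\ref{lem:weights}, so that $|Eg(z)-Eg'(z)|\le2/T$. Put $\theta_q:=2\pi q/(2W+1)$. For integers $|X|\le W$, the discrete Fourier expansion of the sign is $\sgn X=\sum_{|q|\le W}a_qe^{\ii\theta_qX}$. Here $|a_0|\le1$, and summing a geometric series gives
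\[
|a_q|\le\frac{2}{(2W+1)|\sin(\theta_q/2)|}\le\frac1{|q|}\qquad(q\ne0).
\]
Hence $\sum_q|a_q|\le A$, and $g'=\sum_qa_q\chi_q$ on $\{\pm1\}^M$, where
\[
\chi_q(z):=e^{\ii\theta_qw_0}\prod_{i=1}^M\big(\cos(\theta_qw_i)+\ii z_i\sin(\theta_qw_i)\big).
\]
Since $\chi_q$ is multilinear, $E\chi_q(z)=E\chi_q(\tilde z^k)=\chi_q(p)$. With $V_q:=\sum_{i=1}^M\sin^2(\theta_qw_i)$ we have
\begin{align}
|\chi_q(p)|^2&=\prod_i\big(1-(1-p_i^2)\sin^2(\theta_qw_i)\big)\le e^{-vV_q},\label{eq:damp}\\
E|\chi_q(\tilde z^k)|^2&=\prod_i\big(1+(F-1)\sin^2(\theta_qw_i)\big)\le e^{(F-1)V_q}.\label{eq:blow}
\end{align}
Let $V_{\max}:=(2/v)\log(A/\epsilon)$ and
\[
G_g:=\mathrm{Re}\sum_{q:\,V_q\le V_{\max}}a_q\chi_q .
\]
By \eqref{eq:damp}, the omitted terms change the mean by at most $Ae^{-vV_{\max}/2}=\epsilon$. By \eqref{eq:blow} and Minkowski's inequality, the second moment is at most $A^2e^{(F-1)V_{\max}}=A^2(A/\epsilon)^\lambda$.
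\end{IEEEproof}

The same quantity $V_q$ controls \eqref{eq:damp} and \eqref{eq:blow}. A component that is expensive to estimate from a fraction of the votes is therefore one that the noise has almost removed. The number $\lambda$ is the exchange rate between these two effects.

\subsection{The algorithm and its regret}

A \emph{policy} is a map from contexts to ensembles. The \emph{Probe or Vote} (PoV) algorithm, given in Fig.~\ref{fig:pov}, runs exponential weights over a finite class ${\cal H}$ of policies with $|{\cal H}|\ge2$. It learns only in probing slots, in which the local learners do not coordinate their choices.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.9\columnwidth}\small
Probe or Vote (PoV):
\begin{algorithmic}[1]
\STATE Input: ${\cal H}$, $T$, $\delta$. Set $\epsilon=\min\{1,A(\log|{\cal H}|/T)^{1/(3+\lambda)}\}$ and $\eta=(\epsilon/A)^{2+\lambda}$.
\FOR{$t=1,\dots,T$}
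\STATE Set $Q_t(h)\propto\exp(\eta\sum_{s<t}\bar\mu_s(h))$. Make $t$ a probing slot with probability $\epsilon$.
\IF{$t$ is a probing slot}
\STATE Each learner runs a uniformly random function. Predict arbitrarily and observe $y_t$.
\STATE For each $h\in{\cal H}$, with $(k,g)=h(x(t))$, set $\hat\mu_t(h)=y_tG_g(\tilde z^k)/\epsilon$.
\ELSE
\STATE Draw $h\sim Q_t$ and predict with the ensemble $h(x(t))$. Set $\hat\mu_t\equiv0$.
\ENDIF
\STATE Let $\bar\mu_t(h)$ be $\hat\mu_t(h)$ clipped to $[-1/\eta,1/\eta]$.
\ENDFOR
\end{algorithmic}
\end{minipage}}
\caption{Pseudocode of the PoV algorithm.}\label{fig:pov}
\end{figure}

The next theorem needs no statistical model of the data. For $(k,g)=h(x(t))$ let $\mu_t(h):=y_tEg(z)$, where $z$ has independent coordinates with means $p_t(i,k_i)$. The accuracy of $h$ on instance $t$ is $(1+\mu_t(h))/2$.

\begin{theorem}\label{thm:upper}
Let the contexts lie in any set, and let $(x(t),y_t,p_t)$ be chosen by an adversary who knows everything that happened before slot $t$. Under Assumption~\ref{as:noise}, PoV satisfies, for every $h\in{\cal H}$,
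\[
E\sum_{t=1}^T\left(\frac{1+\mu_t(h)}2-\ind(\hat y_t=y_t)\right)\le4AT\left(\frac{\log|{\cal H}|}T\right)^{\frac1{3+\lambda}}+2 .
\]
\end{theorem}

\begin{IEEEproof}
The bound is trivial if $\epsilon=1$, so assume $\epsilon<1$. Let $E_t$ condition on the past and on instance $t$. Lemma~\ref{lem:est} gives $|E_t\hat\mu_t(h)-\mu_t(h)|\le\epsilon+2/T$ and
\[
\eta\,E_t\hat\mu_t(h)^2\le\eta A^2(A/\epsilon)^\lambda/\epsilon=\epsilon .
\]
Since $|\hat\mu_t-\bar\mu_t|\le\eta\hat\mu_t^2$, it follows that $|E_t\bar\mu_t(h)-\mu_t(h)|\le2\epsilon+2/T$.

For $u\le1$ we have $e^u\le1+u+u^2$. So in slot $t$ the logarithm of the total unnormalized weight grows by at most $\eta\langle Q_t,\bar\mu_t\rangle+\eta^2\langle Q_t,\bar\mu_t^2\rangle$. Summing over $t$ gives
\[
\sum_t\big(\bar\mu_t(h)-\langle Q_t,\bar\mu_t\rangle\big)\le\frac{\log|{\cal H}|}\eta+\eta\sum_t\langle Q_t,\bar\mu_t^2\rangle .
\]
The first term on the right equals $\epsilon T/A\le\epsilon T$, and the second has expectation at most $\epsilon T$. Therefore
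\[
E\sum_t\big(\mu_t(h)-\langle Q_t,\mu_t\rangle\big)\le6\epsilon T+4 .
\]
The regret is at most half of this plus $\epsilon T$ for the probing slots.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Partition $[0,1]^d$ into $m_T^d$ equal cubes, with $m_T:=\lceil(T/M)^{\zeta/\alpha}\rceil$. Let ${\cal H}$ consist of the policies that assign an element of $[F]^M\times{\cal G}$ to each cube. Then $\log|{\cal H}|\le m_T^dM(A+\log F)$. Since $1-\zeta d/\alpha=\zeta(3+\lambda)$, the bound of Theorem~\ref{thm:upper} is $O((\log T)^3\,T(M/T)^\zeta)$.

In each cube, take an ensemble that is optimal at the center and replace its rule as in Lemma~\ref{lem:weights}. This defines a policy in ${\cal H}$. By Assumption~\ref{as:holder}, its accuracy is everywhere within $2L(\sqrt d/m_T)^\alpha+1/T=O((M/T)^\zeta)$ of $\pi^*$.
\end{IEEEproof}

\section{A Matching Lower Bound}\label{sec:lower}

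We first work with a single context, and mix two kinds of slots. In \emph{signal slots} the label is correlated with one Fourier component of the outputs of a hidden selection. The learners are grouped into blocks, and the fastest way to learn about this component is to spread the members of each block over all $F$ functions. In \emph{check slots} such spreading lowers the accuracy by a constant.

\subsection{The construction}

Let $T$ be large. Put $\ell:=\lceil\log T\rceil$ and $b:=2\ell^2$, and let $n$ be the largest even integer with $nb\le M$. Form $n$ blocks of $b$ learners, and let $j(i)$ be the block of learner $i$. The remaining learners output independent fair coins and can be ignored. Since $nb\ge M/2$, we may assume that $M=nb\ge c\ell^9$. Define
\[
\Delta:=\frac{(M/T)^\zeta}{\ell^{3}},\qquad V:=\frac2v\log\frac1\Delta,\qquad s_0:=\sqrt{V/M},\qquad\theta:=\rho s_0 .
\]
We will use the relations
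\begin{equation}\label{eq:par}
\Delta=e^{-vV/2}\le\ell^{-3},\qquad1\le V=O(\ell),\qquad n(s_0b)^4=V^2b^3/M=O(1/\ell).
\end{equation}

For $\sigma\in[F]^n$ let $k^\sigma$ be the selection $k^\sigma_i=\sigma_{j(i)}$. The distribution $P_\sigma$ generates a label $y$ and a matrix $\xi\in\{\pm1\}^{M\times F}$, and sets $p=\rho\xi$. Each of the following two kinds of slots has probability $1/2$.

\emph{Check slot.} The label is uniform. The learners of each block are paired by a uniformly random perfect matching. Let $\gamma:=M^{-1/2}$. Independently for each pair $\{i,i'\}$ and each $a\in[F]$, the outputs $(\xi(i,a),\xi(i',a))$ equal $(y,y)$ with probability $\gamma$. Otherwise they are uniform on $\{(1,-1),(-1,1)\}$.

\emph{Signal slot.} For $j\in[n]$ and $a\in[F]$, draw $u_{j,a}$ independently from the density
\[
\nu(u):=\sqrt\ell\cos^2(\pi\sqrt\ell\,u/2),\qquad|u|\le\ell^{-1/2}.
\]
Given these, the $\xi(i,a)$ are independent with means $u_{j(i),a}$. Let $S_j$ be the sum of $\xi(i,\sigma_j)$ over block $j$, and let $S:=\sum_jS_j$. The label is drawn from $\xi$ so that $E[y\mid\xi]=\sin(\theta S)$.

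The distribution $P_0$ is the same, except that the label of a signal slot is an independent fair coin. We help the algorithm by revealing the kind of slot and the matching after it selects and before it predicts.

For a selection $k$, let $q_{j,a}$ be the fraction of block $j$ that runs function $a$. We call $k$ \emph{split} if
\[
\mathrm{sp}(k):=\frac1n\sum_j\Big(1-\max_aq_{j,a}\Big)\ge\frac1{4(F+1)} .
\]

\subsection{The cost of splitting}

\begin{lemma}\label{lem:check}
In a check slot, unweighted majority has the same accuracy $\pi^\circ$ with every selection $k^\sigma$. No selection and prediction rule have accuracy above $\pi^\circ$. With a split selection, every prediction rule has accuracy at most $\pi^\circ-c$.
\end{lemma}

\begin{IEEEproof}
Given $y$ and the matching, the pairs of votes $(z,z')$ are independent, with probability mass function
\[
\tfrac14\big(1+\rho\gamma y(z+z')+\kappa zz'\big).
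\]
Here $\kappa=\kappa_1:=\rho^2(2\gamma-1)$ if the two learners run functions with the same index. Otherwise $\kappa=\kappa_0:=\rho^2\gamma^2>\kappa_1$, and we call the pair \emph{mixed}. The log-likelihood ratio of a pair is
\[
\frac{z+z'}2\,\log\frac{1+\kappa+2\rho\gamma}{1+\kappa-2\rho\gamma}.
\]
With $k^\sigma$ no pair is mixed, so unweighted majority is the Bayes rule.

A mixed pair can be simulated from an unmixed one without knowing $y$. If $z\ne z'$, then with probability $(\kappa_0-\kappa_1)/(1-\kappa_1)$ replace the pair by a uniform element of $\{(1,1),(-1,-1)\}$. Hence no selection allows accuracy above $\pi^\circ$.

Suppose that a fraction $\omega$ of the $M/2$ pairs is mixed, and put $J(\omega):=(1-\omega)/v+\omega$. Given $y=1$, the log-likelihood ratio of a pair is bounded by $O(\gamma)$. Up to factors $1+O(\gamma^2)$, its mean is $4\rho^2\gamma^2/(1+\kappa)$ and its variance is twice that. The total log-likelihood ratio thus has mean $2\rho^2J(\omega)+O(\gamma)$ and variance $4\rho^2J(\omega)+O(\gamma)$. By symmetry in $y$ and the Berry--Esseen theorem, the Bayes accuracy is
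\[
\Phi\big(\rho\sqrt{J(\omega)}\big)+O(\gamma)\le\pi^\circ-c\,\omega+O(\gamma),
\]
where $\Phi$ is the standard normal distribution function. The inequality holds because $J'=1-1/v<0$ and $\omega=0$ gives $\pi^\circ$.

A random pair of block $j$ is mixed with probability at least $1-\sum_aq_{j,a}^2\ge1-\max_aq_{j,a}$. So $E\omega\ge\mathrm{sp}(k)$. Averaging over the matching proves the last claim, since $\gamma\to0$.
\end{IEEEproof}

\subsection{The advantage of the hidden selection}

\begin{lemma}\label{lem:adv}
In a signal slot under $P_\sigma$, unweighted majority with selection $k^\sigma$ has accuracy at least $1/2+c\Delta/\ell$.
\end{lemma}

\begin{IEEEproof}
Let $Y_j$ be the sum of the votes of block $j$, and let $Y:=\sum_jY_j$, which is an even integer. The accuracy is $\frac12+\frac12E[\sin(\theta S)\sgn Y]$. The pairs $(S_j,Y_j)$ are independent, identically distributed and symmetric about the origin. So the event $Y=0$ contributes nothing to this expectation. Since $n$ is even, we also have
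\[
\varphi(s):=Ee^{\ii(\theta S-sY)}=\big(E\cos(\theta S_1-sY_1)\big)^n\ge0 .
\]
For integers $m\ge1$, the identity $\cot s\,\sin(2ms)=1+2\sum_{j=1}^{m-1}\cos(2js)+\cos(2ms)$ gives $\frac2\pi\int_0^{\pi/2}\cot s\,\sin(2ms)\,ds=1$. Consequently
\begin{equation}\label{eq:int}
E[\sin(\theta S)\sgn Y]=\frac1\pi\int_0^{\pi/2}\cot s\,\big(\varphi(s)-\varphi(-s)\big)\,ds .
\end{equation}

We have $E(\theta S_1-sY_1)^2=\rho^2(s-s_0)^2ES_1^2+vbs^2$, and $ES_1^2=b+b(b-1)Eu^2=\Theta(b\ell)$. For $|s|\le2s_0$ we also have $|\theta S_1-sY_1|\le3s_0b$. Taylor expansion and \eqref{eq:par} give, uniformly for $|s|\le2s_0$,
\begin{equation}\label{eq:gauss}
\varphi(s)=(1+O(1/\ell))\exp\Big(-\frac K2(s-s_0)^2-\frac{vM}2s^2\Big),\qquad K:=n\rho^2ES_1^2=\Theta(M\ell).
\end{equation}
For $0\le s\le2s_0$ this yields $\varphi(-s)\le2e^{-c\ell V}\le\Delta^2$. For $2s_0\le s\le\pi/2$, conditioning on $\xi$ yields $\varphi(-s)\le(1-v\sin^2s)^{M/2}\le e^{-vV}=\Delta^2$, because $\sin^2(2s_0)\ge2s_0^2$.

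On $[0,\Delta^2/M]$ the integrand in \eqref{eq:int} has absolute value at most $2M$, since $|\varphi'|\le M$. On the rest of the range, the term with $\varphi(-s)$ contributes at least $-\Delta^2\log(\pi M/(2\Delta^2))$. Together these losses are $O(\ell\Delta^2)=O(\Delta/\ell^2)$.

The term with $\varphi(s)$ is nonnegative. The interval $[s_0-K^{-1/2},s_0]$ lies to the right of $\Delta^2/M$. On it, $\varphi(s)\ge\Delta/2$ by \eqref{eq:gauss}, and $\cot s\ge1/(2s_0)$. So it contributes at least $\Delta/(4s_0\sqrt K)\ge c\Delta/\sqrt{V\ell}\ge c\Delta/\ell$, which dominates the losses.
\end{IEEEproof}

\subsection{The information in a slot}

Let $z$ be the votes obtained with selection $k$ in a signal slot under $P_\sigma$, and define
\[
I(k,\sigma):=E\big[(E[y\mid z])^2\big]=E\big[(E[\sin\theta S\mid z])^2\big].
\]
This quantity has two uses. First, every prediction rule has accuracy at most $\frac12+\frac12\sqrt{I(k,\sigma)}$ in a signal slot. Second, the Kullback--Leibler divergence from $P_\sigma$ to $P_0$ of the observations of one slot is at most $I(k,\sigma)$. Indeed, only the conditional law of $y$ given $z$ in signal slots differs, and a sign with mean $\mu$ has divergence at most $\mu^2$ from a fair coin.

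\begin{lemma}\label{lem:info}
There is a constant $C_1\ge1$ such that, with $\psi(q):=1/(q+C_1/\ell)-\rho^2$,
\[
I(k,\sigma)\le C\exp\Big(-\frac Vn\sum_{j=1}^n\psi(q_{j,\sigma_j})\Big).
\]
\end{lemma}

\begin{IEEEproof}
Let $z^{(j)}$ be the votes of those learners of block $j$ that run function $\sigma_j$. The pairs $(S_j,z^{(j)})$ are independent of each other and of all other votes. Hence
\[
I(k,\sigma)\le E\big|E[e^{\ii\theta S}\mid z]\big|^2=\prod_jE\cos\big(\theta(S_j-S_j')\big),
\]
where $S_j'$ is an independent copy of $S_j$ given $z^{(j)}$. Put $D_j:=E\Var(S_j\mid z^{(j)})$. The $j$th factor is nonnegative and at most $1-\theta^2D_j+(\theta b)^4$. By \eqref{eq:par},
\begin{equation}\label{eq:ID}
I(k,\sigma)\le C\exp\Big(-\theta^2\sum_jD_j\Big).
\end{equation}

Fix $j$. Write $u=u_{j,\sigma_j}$, let $\xi_1,\dots,\xi_b$ be the summands of $S_j$, and number them so that $z^{(j)}=(z_1,\dots,z_m)$ are the noisy copies of the first $m=bq_{j,\sigma_j}$. Put $\beta:=\rho^2m/b$, so that $1-\beta\ge v$. Consider the scores
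\[
U_\xi:=\sum_{i\le b}\frac{\xi_i-u}{1-u^2},\qquad U_z:=\sum_{i\le m}\frac{\rho(z_i-\rho u)}{1-\rho^2u^2},\qquad U_\nu:=\frac{\nu'(u)}{\nu(u)} .
\]
The sum $U_\xi+U_\nu$ is the derivative in $u$ of the log-density of $(u,\xi_1,\dots,\xi_b)$, and $U_z+U_\nu$ is that of $(u,z^{(j)})$. The density $\nu$ vanishes at the ends of its support, and $z^{(j)}$ depends on $u$ only through the $\xi_i$. Therefore
\[
E[U_\xi+U_\nu\mid\xi_1,\dots,\xi_b,z^{(j)}]=0,\qquad E[U_z+U_\nu\mid z^{(j)}]=0 .
\]
So $\Psi:=\beta(U_\xi+U_\nu)-(U_z+U_\nu)$ has mean zero given $z^{(j)}$, and the Cauchy--Schwarz inequality gives $D_j\ge(E[S_j\Psi])^2/E\Psi^2$.

Given $u$, the scores $U_\xi$ and $U_z$ have mean zero, and
\[
E[U_\xi^2\mid u]=\frac b{1-u^2},\qquad E[U_z^2\mid u]=E[U_\xi U_z\mid u]=\frac{\beta b}{1-\rho^2u^2},\qquad E[S_jU_z\mid u]=\frac{\beta b(1-u^2)}{1-\rho^2u^2}.
\]
Moreover $u^2\le1/\ell$, $E[S_jU_\nu]=b\int u\,\nu'(u)\,du=-b$, and $EU_\nu^2=\pi^2\ell=O(b/\ell)$. Using $E[S_j(U_\xi+U_\nu)]=0$, we obtain
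\[
E[S_j\Psi]=b(1-\beta)+O(b/\ell),\qquad E\Psi^2=b\beta(1-\beta)+O(b/\ell).
\]
It follows that
\[
D_j\ge\frac{b(1-\beta)}{\beta+C/\ell}\ge b\Big(\frac1{\beta+C/\ell}-1\Big).
\]
Substituting this and $\theta^2=\rho^2V/(nb)$ into \eqref{eq:ID} completes the proof.
\end{IEEEproof}

Let $\bar\psi(k):=\frac1{nF}\sum_{j,a}\psi(q_{j,a})$. We say that $k$ is \emph{close} to $\sigma$ if $\frac1n\sum_j\psi(q_{j,\sigma_j})<\bar\psi(k)-1/\ell$.

\begin{lemma}\label{lem:cases}
Each selection is close to at most a fraction $e^{-2n/\ell^4}$ of the vectors $\sigma$. Moreover,
\[
I(k,\sigma)\le
\begin{cases}
C\Delta^2&\text{always},\\
C\Delta^{2+\lambda}&\text{if $k$ is not close to $\sigma$},\\
C\Delta^{3+\lambda}&\text{if $k$ is neither close to $\sigma$ nor split}.
\end{cases}
\]
\end{lemma}

\begin{IEEEproof}
For uniform $\sigma$ the terms $\psi(q_{j,\sigma_j})$ are independent, lie in an interval of length at most $\ell$, and have average mean $\bar\psi(k)$. Hoeffding's inequality gives the first claim.

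For the rest we apply Lemma~\ref{lem:info}. Errors of order $1/\ell$ in the average of $\psi$ affect only the constant, because $V=O(\ell)$. The first bound follows from $\psi\ge\psi(1)=v-O(1/\ell)$. By convexity, $\bar\psi(k)\ge\psi(1/F)=F-\rho^2-O(1/\ell)$. Since $e^{-V(F-\rho^2)}=\Delta^{2+\lambda}$, this gives the second bound.

If $k$ is not split, discard one largest fraction from each block. The remaining $n(F-1)$ fractions have average at most $\mathrm{sp}(k)$. Convexity gives, for large $T$,
\[
\bar\psi(k)\ge\frac{F-1}F\cdot\frac1{\mathrm{sp}(k)+C_1/\ell}-\rho^2\ge F+1-\rho^2 .
\]
This gains a further factor $e^{-V}\le\Delta$.
\end{IEEEproof}

\subsection{From information to regret}

\begin{lemma}\label{lem:cell}
Let $T'\le T$ satisfy $T'\Delta^{3+\lambda}\le M/\ell^9$. Let $\sigma$ be uniform, and let $T'$ slots be drawn independently from $P_\sigma$. Then every algorithm has expected regret at least $c\Delta T'/\ell$ with respect to unweighted majority with selection $k^\sigma$.
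\end{lemma}

\begin{IEEEproof}
Let $\mathrm{gap}(k,\sigma)$ be the accuracy of this benchmark minus the Bayes accuracy for selection $k$ under $P_\sigma$. The regret is at least $E\sum_t\mathrm{gap}(k(t),\sigma)$. By Lemmas~\ref{lem:check} and~\ref{lem:adv}, there is a constant $c_1>0$ with
\[
\mathrm{gap}(k,\sigma)\ge c_1\ind(k\text{ is split})+2c_1\Delta/\ell-\tfrac14\sqrt{I(k,\sigma)} .
\]
Note that $\Delta^{1+\lambda/2}\le\Delta^2\le\Delta/\ell^3$. Lemma~\ref{lem:cases} therefore gives, for a constant $C_2$,
\begin{align}
\mathrm{gap}(k,\sigma)&\ge c_1\Delta/\ell&&\text{if $k$ is not close to $\sigma$},\label{eq:g1}\\
\mathrm{gap}(k,\sigma)&\ge c_1\ind(k\text{ is split})-C_2\Delta&&\text{always}.\label{eq:g2}
\end{align}

Put $N_0:=\lceil(1+C_2/c_1)\Delta T'\rceil$. Let $\tau$ be the first slot whose selection is close to $\sigma$ or which is preceded by $N_0$ split selections; if there is none, let $\tau:=T'+1$. Let ${\cal E}_\sigma$ be the event that $\tau\le T'$ and $k(\tau)$ is close to $\sigma$.

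Outside ${\cal E}_\sigma$, either no selection is close to $\sigma$ or at least $N_0$ selections are split. By \eqref{eq:g1} in the first case and \eqref{eq:g2} in the second, the gaps sum to at least $c_1\Delta T'/\ell$. On ${\cal E}_\sigma$ they sum to at least $-C_2\Delta T'$. It thus suffices to prove that $\bar P:=F^{-n}\sum_\sigma P_\sigma({\cal E}_\sigma)$ is $O(\ell^{-3})$.

Under $P_0$ the selections do not depend on $\sigma$. So Lemma~\ref{lem:cases} and a union bound over slots give
\[
\bar P_0:=F^{-n}\sum_\sigma P_0({\cal E}_\sigma)\le Te^{-2n/\ell^4}\le e^{-n/\ell^4}=e^{-M/(2\ell^6)} .
\]
The event ${\cal E}_\sigma$ is determined by the algorithm's random seed and the observations before slot $\tau$. Before $\tau$ no selection is close to $\sigma$, and at most $N_0$ are split. By the chain rule and Lemma~\ref{lem:cases}, the divergence from $P_\sigma$ to $P_0$ of this stopped history is at most
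\[
CN_0\Delta^{2+\lambda}+CT'\Delta^{3+\lambda}\le C(1+T'\Delta^{3+\lambda})\le CM/\ell^9 .
\]
By data processing and convexity, the same bound holds for the divergence between Bernoulli laws with means $\bar P$ and $\bar P_0$. That divergence is at least $\bar P\log(1/\bar P_0)-\log2$. Since $M\ge c\ell^9$, we conclude that $\bar P=O(\ell^{-3})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Since $1/\zeta\ge5$, we have $T\Delta^{1/\zeta}\le M/\ell^{15}$. For $d=0$, Lemma~\ref{lem:cell} therefore applies with $T'=T$.

For $d\ge1$, partition $[0,1]^d$ into $m_T^d$ equal cubes, where $m_T:=\lfloor c_2\Delta^{-1/\alpha}\rfloor$ and $c_2$ is a small constant. Give each cube its own independent uniform $\sigma$. For $x$ in the cube with center $x_l$, put $\Lambda(x):=1-2m_T\|x-x_l\|_\infty$. At context $x$ use the above construction with $E[y\mid\xi]=\Lambda(x)\sin(\theta S)$ in signal slots.

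In cube $l$, the accuracy of an ensemble $f$ is its accuracy under $P_0$ plus $\Lambda(x)a_{f,l}$, where $|a_{f,l}|\le C\Delta$ by Lemma~\ref{lem:cases}. Since $\Lambda$ vanishes on the boundaries of the cubes,
\[
|\pi_f(x)-\pi_f(x')|\le C\Delta\min\{1,m_T\|x-x'\|\}\le C\Delta m_T^\alpha\|x-x'\|^\alpha .
\]
So Assumption~\ref{as:holder} holds if $c_2$ is small enough.

Divide the $T$ slots into $m_T^d=o(T)$ consecutive runs of nearly equal length, and let the context in run $l$ be $x_l$. Each run has length $T'\le CT\Delta^{d/\alpha}$, so $T'\Delta^{3+\lambda}\le CT\Delta^{1/\zeta}\le M/\ell^9$. The history before a run is independent of that run's $\sigma$. Hence Lemma~\ref{lem:cell} applies to every run.

In both cases the regret, averaged over the hidden vectors, is at least $c\Delta T/\ell=cT(M/T)^\zeta/\ell^4$. Some fixed choice of these vectors achieves at least this average.
\end{IEEEproof}

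\section{Extensions for Distributed Stream Mining}\label{sec:ext}

In this section $M\le T$, and $\tilde O$ hides powers of $\log T$.

\subsection{Learners with different contexts}

In the architecture of \cite[Sec.~V-I]{TS}, learner $i$ has its own context, which falls in one of $N\le T$ cells. When it falls in cell $l_i$, the learner runs a function $k_{i,l_i}$ and receives a weight $w_{i,l_i}$. The prediction is $1$ if and only if $\sum_iw_{i,l_i}(1+z_i)/2\ge1/2$.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:upper}, PoV has regret $\tilde O\big(T(M^2N/T)^{1/(3+\lambda)}\big)$ with respect to every choice of the functions $k_{i,l}$ and real weights $w_{i,l}$.
\end{corollary}

\begin{IEEEproof}
The prediction is a threshold of a linear function of $MN$ weights, evaluated on one of $(2N)^M$ inputs $(l_1,\dots,l_M,z)$. By Sauer's lemma there are at most $((2N)^M+1)^{MN+1}$ such maps. There are $F^{MN}$ choices of functions. Apply Theorem~\ref{thm:upper} with $\log|{\cal H}|=O(M^2N\log(2N))$.
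\end{IEEEproof}

This gives a sublinear regret bound of the kind asked for in \cite{TS}, with respect to the best configuration of the whole system. It is polynomial in $M$ and $N$, although there are $N^M$ joint contexts.

\subsection{Concept drift}

\begin{corollary}
Under the conditions of Theorem~\ref{thm:upper}, for a given $B\ge1$, PoV has regret $\tilde O\big(T(BM/T)^{1/(3+\lambda)}\big)$ with respect to every sequence of ensembles that changes fewer than $B$ times.
\end{corollary}

\begin{IEEEproof}
Use time as the context. By Lemma~\ref{lem:weights}, restricting the rules to ${\cal G}$ costs at most $1$ in total. The resulting class has $\log|{\cal H}|\le B(\log T+MA+M\log F)$.
\end{IEEEproof}

\subsection{Noiseless classification functions}

\begin{corollary}
If the means $p_t(i,a)$ may lie anywhere in $[-1,1]$, then there are no constants $C,a,c>0$ such that $R^*(M,T)\le CM^aT^{1-c}$ for all $M$ and $T$. This is so even for $F=2$ and $d=0$.
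\end{corollary}

\begin{IEEEproof}
This model contains the model with noise level $\delta$ for every $\delta>0$. Choose $\delta$ so small that $\zeta<c$, and apply Theorem~\ref{thm:main} with $M=\lceil(\log T)^9\rceil$.
\end{IEEEproof}

The ensemble learner can, however, add the noise itself. Let $(y_t,\xi_t)$ be any fixed sequence of labels and noiseless outputs. For an ensemble with $\sum_{i=1}^Mw_i^2=1$ and for $\Gamma>0$, let $N_\Gamma$ be the number of slots in which $y_t(w_0+\sum_iw_i\xi_t(i,k_i))<\Gamma$.

\begin{corollary}
Suppose that the ensemble learner flips each vote independently with probability $\delta$ and runs PoV with ${\cal H}=[F]^M\times{\cal G}$. For every such ensemble and every $\Gamma>0$, its expected number of errors is at most
\[
N_\Gamma+\frac{vT}{\rho^2\Gamma^2}+\tilde O\big(T(M/T)^{1/(3+\lambda)}\big).
\]
\end{corollary}

\begin{IEEEproof}
In a slot not counted by $N_\Gamma$, the variable $y_t(\rho w_0+\sum_iw_iz_i)$ has mean at least $\rho\Gamma$ and variance $v$. By Chebyshev's inequality, the rule $\sgn(\rho w_0+\sum_iw_iz_i)$ errs there with probability at most $v/(\rho\Gamma)^2$. Apply Lemma~\ref{lem:weights} and Theorem~\ref{thm:upper}.
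\end{IEEEproof}

For fixed $\Gamma$, the middle term is an arbitrarily small fraction of $T$ when $\delta$ is a small constant. For unweighted majority, the margin $\Gamma$ corresponds to a lead of only $\Gamma\sqrt M$ votes out of $M$.

\section{Conclusion}\label{sec:conc}

We determined, up to logarithmic factors, the minimax regret of a distributed classification system that must learn both the functions run by its local learners and the weighted majority that fuses them. With any fixed level of independent noise, the number of slots needed grows nearly linearly with the number of learners, and uncoordinated uniform exploration attains the optimal exponent. Two questions remain open. One is the rate for $M$ between $\log T$ and $(\log T)^9$. The other is which further assumptions on the data would allow comparable guarantees with polynomial computation per slot.

\end{document}
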